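# Transfer Learning for Nonparametric Regression under Localized Drift: Exact Minimax Rates and the Limits of Auto-smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Pu showed that when source and target regression functions are close in $L_1$ up to a polynomial, a rough source is as useful as a smooth one. They called this auto-smoothing. We ask whether it persists when the two functions instead agree outside a small unknown region or, more generally, are close in $L_p$ with $0\le p<1$. We determine the minimax risk up to constant factors, for all sample sizes and drift sizes. A rough source adds exactly one term to the risk. This term makes auto-smoothing fail once the source regression problem is harder than the target problem by an explicit logarithmic factor. The optimal procedure combines a multiscale Fourier statistic with confidence bands of locally varying level, and it requires no knowledge of the noise laws or design densities. An adaptive version is also given.

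## 1 Introduction

A source population often differs from the target in two ways. One is a global calibration shift. The other is a discrepancy confined to a small subpopulation whose location is unknown. This paper studies what such a source is worth for nonparametric regression.

One observes two independent i.i.d. samples with covariates in $[0,1]^d$,
$$Y_i=f(X_i)+z_i,\quad i\le n_Q,\qquad\qquad Y_i'=g(X_i')+z_i',\quad i\le n_P,$$
from a target distribution $Q$ and a source distribution $P$. The functions $f$ and $g$ have Hölder smoothness $\beta_Q$ and $\beta_P$, and the goal is to estimate $f$. We consider a rough and plentiful source, meaning $\beta_P\le\beta_Q$ and $n_P\ge n_Q$. Put
$$r_Q=n_Q^{-\frac{\beta_Q}{2\beta_Q+d}},\qquad r_*=n_P^{-\frac{\beta_Q}{2\beta_Q+d}}.$$

Cai and Pu (2024) assume that $\|f-g-\psi\|_1\le\epsilon$ for some polynomial $\psi$. They obtain the minimax risk $r_*^2+(\epsilon\wedge r_Q)r_Q+1/n_Q$, up to logarithmic factors. The absence of $\beta_P$ from this expression is the *auto-smoothing* phenomenon.

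In their simulations, $f-g$ is a linear function plus a spike on a short interval. It is natural to measure such a drift by the volume of the region it affects. Does auto-smoothing survive this change? We study the condition
$$\int|f-g-\psi|^p\le\eta,\qquad 0\le p<1, \tag{1}$$
where $|t|^0=1\{t\ne0\}$. For $p=0$, it says that $f=g+\psi$ outside a set of volume $\eta$.

### 1.1 Main Results and Our Contribution

Define $\lambda=\ln(en_P/n_Q)$ and
$$b=n_P^{-\frac{\beta_P}{2\beta_P+d}}\,\lambda^{-\frac{\beta_P+d}{2\beta_P+d}},\qquad 
\rho=\Big(\frac{\ln(e+r_Q^p/\eta)}{n_Q}\Big)^{\frac{\beta_Q}{2\beta_Q+d}}\wedge\eta^{\frac{\beta_Q}{p\beta_Q+d}}.$$
We prove that the minimax risk under (1) is of exact order $r_Q^2\wedge\Phi$, where
$$\Phi=r_*^2+\eta\rho^{2-p}+\eta\,r_Q\,b^{1-p}+\frac1{n_Q}.$$
Only the third term involves $\beta_P$. It has three consequences.

1. Auto-smoothing has a sharp boundary. When $n_Q$ and $n_P/n_Q$ are large, it holds uniformly in $\eta$ if and only if $b\lesssim r_Q$. Beyond this boundary, roughness can cost a power of the sample size.
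2. For $p=0$, a smooth source improves the rate whenever $\eta\to0$. A rough source does so only if, in addition, $\eta\ll r_Q/b$.
3. The effective height $b$ is smaller, by a power of $\lambda$, than the rate at which $g$ itself can be estimated. The optimal procedure therefore has to discount spikes that it cannot locate.

The mechanism behind the new term is simple. A plateau of height $r$ has the same local averages as spikes of height $b>r$ covering a fraction $r/b$ of the same region. The two have equal cost in $L_1$. Under (1), the spikes are cheaper by the factor $(r/b)^{1-p}$.

Most of the work lies in attaining the exact rate. We estimate $e^{\mathrm i\omega g(x)}$ at frequencies $\omega$ as large as $1/b$ by factorizing it over spatial scales. The imaginary part of this statistic recovers the smooth part of $g$. The real part indicates where the source should be distrusted.

### 1.2 Related Literature

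The closest work is Cai and Pu (2024), whose model and confidence thresholding map we use. They note that their results carry over to $p\ge1$, because those norms dominate $L_1$. For $p<1$, passing through $L_1$ can lose a polynomial factor (Section 3.4). Other models of posterior drift assume a smooth offset (Lin and Reimherr, 2024) or a cellwise transformation of the source (Halconruy et al., 2026). Li et al. (2022) use $\ell_q$ contrasts with $q\le1$ in linear models, where the question of source roughness does not arise.

Recovering a baseline under sparse mean shifts is the empirical null problem. The use of characteristic functions for it is due to Jin and Cai (2007). Kotekal and Gao (2024) found its sharp Gaussian rate, including a logarithmic gain over Huber's model, and Diakonikolas et al. (2026) treat other base distributions. In those papers the baseline is a finite-dimensional location and the form of the noise is known. Here the baseline is a function, the shifts obey a Hölder condition, and the noise law is unknown. Du et al. (2018) study nonparametric regression with contaminated observations. Liu and Gao (2017) show that the smoothness of a contaminating density can enter a minimax rate.

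Moment-matching priors and unbiased estimation of polynomial approximations come from the theory of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). The logarithm in $\rho$ is of the type found by Donoho and Johnstone (1994). The Poisson product in Section 3.2 is a standard Monte Carlo device (Beskos et al., 2006).

### 1.3 Organization and Notation

Section 2 specifies the model. Section 3 gives the algorithm and the matching bounds. Section 4 treats adaptation, and Section 5 discusses limitations. All proofs are in the Appendix.

We abbreviate $n=n_Q$, $N=n_P$, $\beta=\beta_Q$, $\alpha=\beta_P$ and $a=1/(1-p)$. For a cube $B$, we write $|B|$ for its volume, $\langle u\rangle_B$ for the Lebesgue average of $u$ over $B$, and $\|u\|_B=\sup_B|u|$. Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$, $N$ or $\eta$.

## 2 Problem Formulation

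Let $\mathcal H(\beta,L)$ be the ball of radius $L$ in the usual Hölder norm on $[0,1]^d$. This norm bounds the derivatives of orders $0,\dots,\lceil\beta\rceil-1$, together with the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Let $\mathrm{Poly}(M,T)$ be the set of polynomials of degree at most $T$ with coefficients in $[-M,M]$, where $M>0$.

**Definition 1.** The class $F_p(\beta_Q,\beta_P,\eta)$ consists of the pairs $(Q,P)$ such that:

- $f\in\mathcal H(\beta_Q,L)$ and $g\in\mathcal H(\beta_P,L)$;
- condition (1) holds for some $\psi\in\mathrm{Poly}(M,T)$;
- both design densities take values in a fixed interval $[C^L,C^U]$, where $0<C^L\le1\le C^U$;
- in both domains, $\mathbb E(z\mid X)=0$ and $\mathbb P(|z|\ge t\mid X)\le u_1e^{-u_2t^2}$ for all $t>0$, with fixed $u_1\ge1$ and $u_2>0$.

The minimax risk is
$$R_p(\beta_Q,\beta_P,\eta)=\inf_{\hat f}\sup_{F_p(\beta_Q,\beta_P,\eta)}\mathbb E\|\hat f-f\|_2^2.$$
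We assume throughout that $\alpha\le\beta$ and $N\ge n$. If $N<n$, the submodel $f=g$ already shows that the risk has the target-only order $r_Q^2$.

Call $g_0=f-\psi$ the *baseline* and $\delta=g-g_0$ the *drift*. Let $\mathcal P$ be the space of polynomials of degree at most $T\vee\lceil\beta\rceil$, and let $D$ be its dimension. The functions $f,g,g_0,\delta$ are bounded by $C$. On a cube $B$ of side $v$, Taylor's theorem gives
$$\inf_{\theta\in\mathcal P}\|u-\theta\|_B\le\begin{cases}Cv^\beta,&u=f,\ g_0,\\ Cv^\alpha,&u=g,\ \delta.\end{cases}\tag{2}$$
The upper bounds use smoothness only through (2).

## 3 Minimax Risk

### 3.1 Local Polynomial Readings

We use a form of local polynomial fitting that produces independent estimates with a common mean.

Call $D$ points of a cube $B$ *regular* if any values $y_1,\dots,y_D$ at these points have a unique interpolant in $\mathcal P$, and this interpolant is bounded on $B$ by $A_0\max|y_m|$. Almost every tuple is regular for some $A_0$, and the notion is invariant under translation and scaling. We can therefore fix $A_0$ so that $D$ covariates drawn conditionally on $B$ are regular with probability at least $1/2$, for every $B$ and every admissible density.

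To take a *reading* of $B$, go through the unused observations in $B$, $D$ at a time, until a regular tuple appears. Return the polynomial that interpolates its responses.

For the analysis, extend each subsample to an infinite i.i.d. sequence. Successive readings of one cube are then i.i.d., and readings of disjoint cubes are independent. If the regression function is $u$, a reading has mean $\Pi_Bu$. The operator $\Pi_B$ is linear and fixes $\mathcal P$, and
$$\|\Pi_Bu\|_B\le C\langle|u|\rangle_B,\qquad\|\Pi_Bu-u\|_B\le C\inf_{\theta\in\mathcal P}\|u-\theta\|_B.\tag{3}$$
For $u=f$ or $g$, the value of a reading at any point of $B$ is sub-Gaussian with bounded parameter.

By binomial tail bounds, an actual sample of size $m$ supplies $c_0m|B|$ readings, except with probability $Ce^{-cm|B|}$. If the data ever run out, our algorithm returns zero.

### 3.2 The Fourier Confidence Thresholding (FCT) Algorithm

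The construction uses large constants $A_1$ and $A$, a small constant $\kappa$, large constants $k_0,A_2,A_3$, and a small constant $c_*$. They are fixed in this order in the proofs.

#### 3.2.1 The Fourier Probe

Let $B$ be a dyadic cube of side $w$. Suppose that $\omega>0$ and $k\ge k_0$ satisfy
$$\omega w^\alpha\le\kappa k,\qquad\omega^2\le\kappa kNw^d.\tag{4}$$
Draw $U_B$ uniformly from $B$, and let $B_j$ be the dyadic cube of side $2^{-j}w$ that contains it. Split the source sample into parts $j=0,1,\dots$ of sizes $\lfloor2^{-j-1}N\rfloor$. Readings of $B_j$ are taken from part $j$. Set
$$J=\Big\lceil\frac{a+1}{\alpha}\log_2k\Big\rceil,\qquad m_j=\big\lceil A_1\kappa k2^{-j\alpha}+\sqrt k\,\big\rceil,\qquad\nu_j=\frac{c_0}{20}2^{-j(d+1)}Nw^d.$$

Take a Poisson$(\nu_0)$ number of readings $Z_1,Z_2,\dots$ of $B_0$. For $1\le j\le J$ and $1\le m\le m_j$, let $\xi_{j,m}$ be the average of $\lceil\nu_j/m_j\rceil$ differences between a fresh reading of $B_j$ and a fresh reading of $B_{j-1}$, evaluated at $U_B$. The *probe* of $B$ is
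$$W_B=\prod_m\Big(1+\frac{\mathrm i\omega Z_m(U_B)}{\nu_0}\Big)\cdot\prod_{j=1}^J\ \sum_{m=0}^{m_j}\frac{(\mathrm i\omega)^m}{m!}\,\xi_{j,1}\cdots\xi_{j,m}.$$

The finer scales are noisier, but their increments are smaller and need Taylor polynomials of lower degree. This keeps the second moment under control.

**Lemma 1.** Let $\mu(x)=\mathbb E(W_B\mid U_B=x)$ and $q_B=\langle|\omega\delta|^p\rangle_B$. Suppose $\kappa\le1$ and $k_0$ is large in terms of $\kappa$. Then there is a nonrandom function $\Gamma$ with $|\Gamma|=1$ such that

(a) $\mathbb E|W_B|^2\le e^{C\kappa k}$;

(b) $\langle|\mu-e^{\mathrm i\omega g_0}\Gamma|\rangle_B\le C\omega w^\beta+k^{-2a}q_B$;

(c) $\langle\tau\wedge|\Gamma-1|\rangle_B\le C\tau^{1-p}q_B$ for every $\tau\ge k^{-a}$.

The constant $C$ does not depend on $\kappa$ or $k_0$.

#### 3.2.2 The FCT Algorithm

Put $b_k=k^{-1}(k/N)^{\alpha/(2\alpha+d)}$, so that $b=b_\lambda$. To a dyadic cube $I$ of side $h$, attach the numbers
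$$r=h^\beta,\qquad k=\ln(Nh^{2\beta+d}),\qquad\omega=\frac{\kappa}{r\vee b_k}.$$
Only cubes with $k\ge k_0$ are used. Let $w$ be the largest integer power of $2$ such that
$$w\le(k/N)^{1/(2\alpha+d)}\qquad\text{and}\qquad Nw^d\le\omega^2e^{\kappa k}.$$
Probe every dyadic cube $B\subset I$ of side $w$, restarting the source sample for each new value of $h$. For $\phi,\theta\in\mathcal P$, define
$$S_I(\phi,\theta)=(w/h)^d\sum_{B\subset I}\phi(U_B)\,W_B\,e^{-\mathrm i\omega\theta(U_B)}.$$
Let $\phi_1=1,\phi_2,\dots,\phi_D$ be a basis of $\mathcal P$ that is orthonormal for $\langle\cdot\rangle_I$. Call $I$ *coarse* if $r\ge r_Q$.

On the target side, put $t(v)=r_Qv^{\beta/(2\beta+d)}$ for $v\ge1$. Partition $[0,1]^d$ into equal cubes $B$ of side of order $(v/n)^{1/(2\beta+d)}$. On each cube, let $\hat f_v$ be the average of $\lceil c_0n|B|/4\rceil$ readings from the first half of the target sample.

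**Algorithm 1 (FCT).** If $\Phi>c_*r_Q^2$, return $\hat f_1$ truncated to $[-L,L]$. Otherwise proceed as follows.

1. *Baseline.* Visit the cubes from largest to smallest. Let $\theta$ be the polynomial assigned to the parent of $I$, with $\theta=0$ for the unit cube. Set
$$\theta_I=\theta+\omega^{-1}\sum_{m=1}^D\operatorname{Im}S_I(\phi_m,\theta)\,\phi_m.$$
If this correction exceeds $2Ar$ in $\|\cdot\|_I$, set $\theta_I=\theta$ instead. Let $\hat g=\theta_I$ on each of the smallest cubes.

2. *Flags.* With the same $\theta$, flag a coarse cube $I$ if
$$1-\operatorname{Re}S_I(1,\theta)>4\tau\omega r,\qquad\text{where }\tau=(r_Q/r)^a\vee k^{-a}\vee A^2\omega r.$$
Put $\bar\ell=\ln(e+r_Q^p/\eta)\wedge\ln(N/n)\wedge\ln n$. Let $\ell(x)$ be the minimum of $\bar\ell$ and the numbers $1+(a+1)\ln(r/r_Q)$ over flagged cubes containing $x$. Write $t_x=t(\ell(x))$.

3. *Thresholding.* Choose $\tilde\psi\in\mathrm{Poly}(M,T)$ to minimize the volume of $\{|\hat f_1-\hat g-\tilde\psi|>2A_2r_Q\}$. Let $F(x)$ be the point of the interval $\hat f_{\ell(x)}(x)\pm A_3t_x$ nearest to $\hat g(x)+\tilde\psi(x)$.

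4. *Calibration.* Add to $F$ the average of $\lceil c_0n/4\rceil$ readings of $[0,1]^d$, taken from the second half of the target sample with responses $Y_i-F(X_i)$. Truncate to $[-L,L]$ to obtain $\hat f$.

By Jensen's inequality, averaging over the auxiliary randomness cannot increase the risk.

### 3.3 Minimax Risk

**Theorem 1 (Minimax upper bound).** Let $0\le p<1$ and $0<\beta_P\le\beta_Q$. For all $n_P\ge n_Q\ge1$ and $\eta>0$, the FCT estimator satisfies
$$\sup_{F_p(\beta_Q,\beta_P,\eta)}\mathbb E\|\hat f-f\|_2^2\le C\Big\{r_Q^2\wedge\Big(r_*^2+\eta\rho^{2-p}+\eta r_Qb^{1-p}+\frac1{n_Q}\Big)\Big\}.$$

The next result shows that this bound is sharp, including its logarithmic factors.

**Theorem 2 (Minimax lower bound).** Under the same conditions,
$$R_p(\beta_Q,\beta_P,\eta)\ge c\Big\{r_Q^2\wedge\Big(r_*^2+\eta\rho^{2-p}+\eta r_Qb^{1-p}+\frac1{n_Q}\Big)\Big\}.$$
This holds even if both designs are known to be uniform and the noise is Gaussian with known variance.

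### 3.4 Discussion

**Corollary 1.** Suppose $n_Q\to\infty$ and $n_P/n_Q\to\infty$.

(a) The minimax risk is $o(r_Q^2)$ if and only if $\eta=o\big(r_Q(r_Q\vee b)^{p-1}\big)$.

(b) The ratio $\sup_\eta R_p(\beta_Q,\beta_P,\eta)/R_p(\beta_Q,\beta_Q,\eta)$ stays bounded if and only if $b/r_Q$ does.

The two regimes are summarized below.

| | $b\lesssim r_Q$ | $b\gg r_Q$ |
|---|---|---|
| Auto-smoothing | holds | fails |
| Transfer improves the rate when | $\eta\ll r_Q^p$ | $\eta\ll r_Qb^{p-1}$ |

Up to the logarithm in $b$, the second column is the case where the source task is harder than the target task. Cai and Pu observed that such a source can still help, as part of their super-acceleration phenomenon. Under localized drift it still can, but its roughness now limits the gain.

For an example, let $d=\beta_Q=1$, $p=0$, $n_P=n^{3/2}$ and $\eta=n^{-1/3}$. The minimax risk is of order $1/n$ for every $\beta_P\in[2/5,1]$. For $\beta_P=1/4$, it is of order
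$$n^{-11/12}(\ln n)^{-5/6}.$$
In the latter class the $L_1$ bias can be of order $\eta^{5/4}$, so the $L_1$ theory gives only $n^{-3/4}$, up to logarithms.

## 4 Adaptive Fourier Confidence Thresholding Algorithm

Algorithm 1 uses $(\beta_P,\beta_Q,p,\eta)$. All four can be chosen from the data, by validation as in Cai and Pu (2024). Fix $0<\underline\beta<\bar\beta$ and $\bar p<1$, and use polynomials of degree $T\vee\lceil\bar\beta\rceil$.

**Algorithm 2.**

1. Keep at most $\lceil n^{2+d/\underline\beta}\rceil$ source observations, and set aside half of the target sample.
2. Form grids of mesh at most $1/\ln n$ on $[\underline\beta,\bar\beta]$ and $[0,\bar p]$, including the endpoints. Run Algorithm 1 for all grid values $\beta_P\le\beta_Q$ and $p$, and for all $\eta\in[1/n,n]$ that are powers of $2$.
3. Return the candidate $\hat f_{\rm ada}$ with the least squared error on the reserved observations.

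**Theorem 3 (Adaptive upper bound).** Let $n_P\ge n_Q\ge3$. Simultaneously for $\underline\beta\le\beta_P\le\beta_Q\le\bar\beta$, $0\le p\le\bar p$ and $\eta>0$,
$$\sup_{F_p(\beta_Q,\beta_P,\eta)}\mathbb E\|\hat f_{\rm ada}-f\|_2^2\le C\Big(R_p(\beta_Q,\beta_P,\eta)+\frac{\ln\ln n_Q}{n_Q}\Big).$$

Adaptation therefore costs only a constant factor, unless the risk is within a factor $\ln\ln n_Q$ of the parametric rate.

## 5 Discussion

Auto-smoothing depends on how the drift is measured. Local averaging does not enlarge an $L_1$ drift by more than a constant, but it can greatly enlarge the region that a drift occupies. Theorems 1 and 2 identify the part of this enlargement that no estimator can avoid.

Our constants are not uniform as $p\uparrow1$, and the algorithms use the fixed constants of Definition 1. We have not examined numerical performance, and we do not know whether the additive term in Theorem 3 is necessary. A natural next problem concerns several sources that drift on different regions.

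## Appendix: Proofs

### A.1 Preliminaries

If $\rho<r_Q$, then $\eta<r_Q^{p+d/\beta}$ and hence $\eta r_Q^{2-p}\le1/n$. In all cases, therefore,
$$\eta r_Q^{2-p}\le\eta\rho^{2-p}+1/n.\tag{5}$$

We use the Remez inequality (Brudnyi and Ganzburg, 1973) in the following form. If $\theta\in\mathcal P$ and $|\theta|\le y$ on at least half of a cube $B$, then $\|\theta\|_B\le Cy$.

**Lemma 2.** If $B$ has side $v$ and $y\ge v^\alpha$, then $y\wedge\langle|\delta|\rangle_B\le Cy^{1-p}\langle|\delta|^p\rangle_B$.

*Proof.* If $|\delta|>y$ on half of $B$, then $\langle|\delta|^p\rangle_B\ge y^p/2$ and the claim follows. Otherwise, the polynomial approximating $\delta$ in (2) is at most $Cy$ in absolute value on half of $B$. The Remez inequality then gives $\|\delta\|_B\le Cy$, so $|\delta|\le Cy^{1-p}|\delta|^p$ on $B$. ∎

### A.2 Proof of Lemma 1

Condition on $U_B=x$. The $J+1$ factors of $W_B$ are then independent. Put
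$$y_j=\omega\,\mathbb E\xi_{j,1}=\omega(\Pi_{B_j}g-\Pi_{B_{j-1}}g)(x).$$
By (2)–(4), $|y_j|\le C\kappa k2^{-j\alpha}$. Fix $A_1\ge1$ so that $|y_j|\le m_j/(2e)$.

(a) By the Poisson generating function, the first factor has mean $\exp(\mathrm i\omega\Pi_{B_0}g(x))$. Its second absolute moment is $\exp(\omega^2\mathbb EZ_1(x)^2/\nu_0)\le e^{C\kappa k}$.

For $j\ge1$, condition (4) and the inequality $\kappa k\le m_j2^{j\alpha}$ give
$$\omega^2\mathbb E\xi_{j,1}^2\le y_j^2+C\omega^2m_j/\nu_j\le Cm_j^22^{j(\alpha+d+1)}.$$
By Minkowski's inequality, the $j$th factor has $L_2$ norm at most
$$\sum_{m\le m_j}(m_je^{Cj})^m/m!\le e^{(Cj+1)m_j}.$$
Finally, $\sum_jjm_j\le C\kappa k+CJ^2\sqrt k$, and $J^2\sqrt k\le\kappa k$ when $k_0$ is large. This proves (a).

(b) The mean of the $j$th factor is the Taylor polynomial of $e^{\mathrm iy_j}$ of degree $m_j$. Its error is at most
$$\frac{|y_j|^{m_j+1}}{(m_j+1)!}\le\frac{|y_j|}{m_j+1}2^{-m_j}\le2^{-\sqrt k}(1\wedge|y_j|).$$
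These errors sum to at most $1$. The phases telescope, so
$$\big|\mu(x)-e^{\mathrm i\omega\Pi_{B_J}g(x)}\big|\le2^{1-\sqrt k}\sum_j(1\wedge|y_j|).$$
By (2) and (3), $|y_j|\le C\omega(w^\beta+\langle|\delta|\rangle_{B_{j-1}})$. Lemma 2 with $y=k/\omega\ge w^\alpha$ then gives
$$1\wedge|y_j|\le C\omega w^\beta+Ck\langle|\omega\delta|^p\rangle_{B_{j-1}}.$$
Define $\Gamma(x)=\exp(\mathrm i\omega\Pi_{B_J}\delta(x))$. Now average over $x$, and use $|\Pi_{B_J}g_0-g_0|\le Cw^\beta$ and $CJk2^{-\sqrt k}\le k^{-2a}$. This proves (b).

(c) By (3), $|\Gamma(x)-1|\le C\omega\langle|\delta|\rangle_{B_J}$. The choice of $J$ ensures that $(2^{-J}w)^\alpha\le k^{-a}/\omega$. Apply Lemma 2 on $B_J$ with $y=\tau/\omega$, and average over $x$. ∎

### A.3 Proof of Theorem 1

At each point, $\hat f_v$ has bias at most $Ct(v)$, and its stochastic error is sub-Gaussian with variance proxy $Ct(v)^2/v$. In particular, $\hat f_1$ has risk $O(r_Q^2)$. This settles the case $\Phi>c_*r_Q^2$.

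Assume now that $\Phi\le c_*r_Q^2$, and put
$$s=\eta(r_Q\vee b)^{1-p}/r_Q,\qquad\bar t=t(\bar\ell).$$
By (5), $sr_Q^2\le\Phi$. Taking $c_*$ small therefore makes $s$ small, and it also makes $n$ and $N/n$ large. Every coarse cube has $k\ge\lambda-1\ge k_0$, and the smallest visited cubes have $r\asymp r_*$. Note that $r_Q\le t_x\le\bar t$ and $e^k=(r/r_*)^{2+d/\beta}$.

**Step 1: the parameters are admissible.** The first condition in (4) follows from $\omega\le\kappa/b_k$. The definition of $w$ gives
$$Nw^d\ge2^{-d}\min\{1/(kb_k^2),\ \omega^2e^{\kappa k}\}.\tag{6}$$
This implies the second condition when $\kappa\le2^{-d}$ and $\kappa k_0\ge2^d$. Since $Nh^d=e^k/r^2$, we also have
$$(w/h)^d\le(\omega r)^2e^{-(1-\kappa)k}.\tag{7}$$

For small $\kappa$, $e^{\kappa k}/r^2\ge N^\kappa$. Also $1/(kb_k^2)\ge N^{2\alpha/(2\alpha+d)}$. Thus (6) gives $Nw^d\ge cN^c$, while $2^J$ and the $m_j$ are at most powers of $\ln N$.

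A union bound over the polynomially many cubes in both domains, with a Poisson tail bound, shows that the data run out with probability at most $C/n$. Since $|\hat f|\le L$, we may work with the infinite samples.

**Step 2: the noise.** Let $\Theta_I=\{\theta\in\mathcal P:\|\theta-g_0\|_I\le Ar\}$, which is nonempty for large $A$. Define
$$\zeta_I=\frac1{\omega r}\max_{m\le D}\sup_{\theta\in\Theta_I}\big|S_I(\phi_m,\theta)-\langle\phi_m\mu e^{-\mathrm i\omega\theta}\rangle_I\big|.$$
Fix $\theta^\circ\in\Theta_I$, and require $A\ge2$ and $\kappa\le A^{-2}$. Then $\omega\|\theta-\theta^\circ\|_I\le1$ for all $\theta\in\Theta_I$.

Rescale $I$ to the unit cube. The Taylor coefficients of $e^{-\mathrm i\omega(\theta-\theta^\circ)}$ are dominated, uniformly in $\theta$, by those of $\exp(C\sum x^{\mathbf t})$, where the sum runs over the monomials of $\mathcal P$. The latter coefficients sum to $e^{CD}$.

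For each monomial in this expansion, we obtain a centered average of $(h/w)^d$ independent terms. By Lemma 1(a), their second moments are at most $Ce^{C\kappa k}$. Minkowski's inequality and (7) give
$$\mathbb E\zeta_I^2\le Ce^{-(1-C\kappa)k}.$$
Call $I$ *noisy* if $\zeta_I>k^{-a}$, and *quiet* otherwise. For small $\kappa$ and $\gamma=d/(2\beta)$, Chebyshev's inequality yields
$$\mathbb P(I\text{ is noisy})\le C(r_*/r)^{2+\gamma}.\tag{8}$$

**Step 3: one update.** Call $I$ *accurate* if $\|\theta_I-g_0\|_I\le2^{-\beta}Ar$. If the parent of $I$ is accurate, its polynomial lies in $\Theta_I$. For large $A$, so does the initial polynomial $0$ at the unit cube.

Suppose that $I$ is quiet and inherits $\theta\in\Theta_I$. Write $\eta_I=\int_I|\delta|^p$. We claim that
$$\begin{aligned}
I\text{ inaccurate}&\ \Longrightarrow\ |I|\le C\eta_I(r\vee b_k)^{1-p}/r, &&(9)\\
I\text{ flagged}&\ \Longrightarrow\ |I|\le C\eta_I(r\vee b_k)^{1-p}/(\tau r), &&(10)\\
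I\text{ coarse, inaccurate and unflagged}&\ \Longrightarrow\ |I|\le C\eta_I(\tau/\omega)^{1-p}/r. &&(11)
\end{aligned}$$

Put $u=g_0-\theta$ and $q=\omega^p\eta_I/|I|$. Parts (b) and (c) of Lemma 1 hold on $I$ after averaging over $B$. Hence
$$\big\langle|\operatorname{Im}(\mu e^{-\mathrm i\omega\theta})-\omega u|\big\rangle_I\le A^2\omega^2r^2+C\omega w^\beta+\langle|\Gamma-1|\rangle_I+k^{-2a}q.$$
The orthogonal projection onto $\mathcal P$ also satisfies (3). The proposed update therefore differs from $g_0$ on $I$ by at most
$$C'r\Big(1+A^2\kappa+\zeta_I+\frac{\langle|\Gamma-1|\rangle_I+k^{-2a}q}{\omega r}\Big),$$
where $C'$ does not depend on $A$, $\kappa$ or $k_0$. Fix $A\ge2^{\beta+2}C'$. If the last fraction is at most $1$, the proposal is accurate. Its correction is then at most $2Ar$, so it is accepted. Inaccuracy thus implies
$$\omega r<\langle|\Gamma-1|\rangle_I+k^{-2a}q.\tag{12}$$
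Lemma 1(c), with $2$ in place of $\tau$, gives $\langle|\Gamma-1|\rangle_I\le Cq$. This proves (9).

Now let $I$ be coarse, so that $k^{-a}\le\tau\le1$. Put $V=1-\operatorname{Re}S_I(1,\theta)$ and $\Sigma=\langle|\Gamma-1|^2\rangle_I$. We have
$$1-\operatorname{Re}(e^{\mathrm i\omega u}\Gamma)=\tfrac12|\Gamma-e^{-\mathrm i\omega u}|^2.$$
Each of $\omega^2\|u\|_I^2$, $\omega r\zeta_I$ and $C\omega w^\beta$ is at most $\tau\omega r$. For the last of these, use (7) and take $k_0$ large. Therefore
$$\Sigma/4-3\tau\omega r-\tau^2q\ \le\ V\ \le\ \Sigma+3\tau\omega r+\tau^2q.$$
Since $\Sigma\le Cq$, a flag forces $\tau\omega r\le Cq$. This is (10).

If there is no flag, then $\Sigma\le28\tau\omega r+4\tau^2q$. Use the inequality $y\le(56\tau\wedge y)+y^2/(56\tau)$ with $y=|\Gamma-1|$. Lemma 1(c) gives
$$\langle|\Gamma-1|\rangle_I\le C\tau^{1-p}q+\omega r/2.$$
Together with (12), this proves (11).

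**Step 4: summing over cubes.** We show that
$$\mathbb E\int\Big\{(|\hat g-g_0|\wedge t_x)^2+r_Q^2e^{-\ell(x)}\Big\}dx\le C\Phi.\tag{13}$$

As in the Calderón–Zygmund decomposition, call the maximal visited cubes that are noisy or inaccurate the *stopping cubes*. They are disjoint, so their values $\eta_I$ sum to at most $\eta$. On a stopping cube, $|\hat g-g_0|\le Cr$, because the inherited polynomial lies in $\Theta_I$ and the subsequent corrections decrease geometrically. Outside the stopping cubes, $|\hat g-g_0|\le Cr_*$.

For coarse cubes, $b_k\le Cb$. Since $(r\vee b)^{1-p}/r$ is nonincreasing in $r$, they satisfy
$$\eta(r\vee b_k)^{1-p}/r\le Cs.\tag{14}$$

First consider the second term of (13) outside the coarse stopping cubes. By (10) and (14), the flagged cubes of a given size that meet this set have total volume at most $Cs(r/r_Q)^a$. The integral of the second term over this set is therefore at most
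$$r_Q^2\Big(e^{-\bar\ell}+Cs\sum_{r\ge r_Q}r_Q/r\Big)\le Cr_Q^2\Big(s+\frac nN+\frac1n\Big)\le C\Phi.$$
On a coarse stopping cube, the second term is at most $r_Q^2\le(r\wedge t_x)^2$. It remains to sum $\int_I(r\wedge t_x)^2dx$ over the stopping cubes. There are four cases.

* *$I$ is noisy.* By (8), the expected total is at most $C\sum_rr^2(r_*/r)^{2+\gamma}\le Cr_*^2$.

* *$I$ is quiet and not coarse.* Here $\lambda-k=1+(2+d/\beta)\ln(r_Q/r)$, so $b_k\le b\lambda/k\le Cbr_Q/r$. By (9), $r^2|I|\le C\eta_Ir_Q(r_Q\vee b)^{1-p}$.

* *$I$ is quiet, coarse and flagged, with $r\le b$.* The flag gives $t_x^2\le r_Q^2\ell(x)\le Cr_Qr$ on $I$. By (9), the contribution is at most $C\eta_Ir_Qb^{1-p}$.

* *$I$ is any other quiet coarse cube.* Either $r>b$ and we use (9), or $I$ is unflagged and we use (11). Since $1/k\le1/\bar\ell\le r_Q/\bar t$, both give
$$|I|\le C\eta_I\max\Big\{r^{-p},\ \frac{r_Qb^{1-p}}{r(r\wedge\bar t)}\Big\}.$$
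If the second entry is the larger, then $(r\wedge\bar t)^2|I|\le C\eta_Ir_Qb^{1-p}$. Otherwise $r^{p+d/\beta}=r^p|I|\le C\eta$, so $r\wedge\bar t\le C\rho$. The contribution is then at most $C\eta_I\rho^{2-p}$.

Adding the four cases proves (13).

For large $A_2$, the set $\{|\hat g-g_0|>A_2r_Q\}$ lies inside the coarse stopping cubes. By (9) and (14), the quiet ones have total volume at most $Cs\le1/16$. Applying (8) and Markov's inequality to the noisy ones gives
$$\mathbb P\Big(\big|\{|\hat g-g_0|>A_2r_Q\}\big|>1/8\Big)\le C(r_*/r_Q)^{2+\gamma}.\tag{15}$$

**Step 5: the target stage.** Put
$$G_v=|\hat f_v-f|\,1\{|\hat f_v-f|>A_2t(v)\}.$$
For large $A_2$, the sub-Gaussian bound gives $\mathbb EG_v(x)^2\le r_Q^2e^{-v}$ and $\mathbb P(G_1(x)>0)\le1/16$.

Let $\mathcal E$ be the event that both $\{G_1>0\}$ and $\{|\hat g-g_0|>A_2r_Q\}$ have volume at most $1/8$. Apply Hoeffding's inequality over the independent cells of $\hat f_1$, and use (15). As $\bar\ell\le\ln(N/n)\wedge\ln n$, we obtain
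$$\bar t^{\,2}\,\mathbb P(\mathcal E^c)\le C(r_*^2+1/n).$$

On $\mathcal E$, the volume minimized by $\tilde\psi$ is at most $1/4$ at the true $\psi$. Thus $|\tilde\psi-\psi|\le4A_2r_Q$ on half of the unit cube. The Remez inequality gives $\|\tilde\psi-\psi\|_\infty\le C''r_Q$. Take $A_3=A_2+C''+1$, and set
$$\Delta=(\tilde\psi-\psi)1_{\mathcal E},\qquad E_0=f-F+\Delta.$$

If $\mathcal E$ holds, $|\hat g-g_0|(x)\le t_x$ and $G_{\ell(x)}(x)=0$, then no clipping occurs at $x$, and $E_0=g_0-\hat g$ there. In every case, $|E_0|\le Ct_x+G_{\ell(x)}$. Consequently,
$$|E_0|\le C\big\{(|\hat g-g_0|\wedge t_x)+\bar t\,1_{\mathcal E^c}+G_{\ell(x)}\big\}.$$
The function $\ell$ is independent of the target data, so (13) gives $\mathbb E\|E_0\|_2^2\le C\Phi$.

Interpolation reproduces $\Delta$ exactly. The polynomial added in the calibration step is therefore $-\Delta+Z$, where $Z$ is an average of readings with responses $E_0(X_i)+z_i$. Conditionally on the earlier data, $\mathbb E\|Z\|_2^2\le C(\|E_0\|_2^2+1/n)$. Before truncation, the error of the final estimator is $Z-E_0$. The theorem follows. ∎

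### A.4 Proof of Theorem 2

Use uniform designs, $\psi=0$ unless stated otherwise, and $N(0,\sigma^2)$ noise with $\sigma^2=1/(2u_2)$. It suffices to bound the risk below by a constant times the minimum of $r_Q^2$ and each term of $\Phi$.

The submodel $f=g$ gives $r_*^2$ (Stone, 1982). The submodel in which $g=0$ and $f=\psi$ is constant gives $1/n$.

For the other two terms, fix a nonzero smooth function with values in $[0,1]$ and support inside $(0,1)^d$. Let $\varphi_I$ be its rescaling to a cube $I$. We use the standard lemmas of Fano and Assouad (Tsybakov, 2009, Chapter 2).

**The term $\eta\rho^{2-p}$.** This term is at least $r_Q^2$ when $\eta=r_Q^p$, so by monotonicity of the class we may assume $\eta\le r_Q^p$. We may also assume $\rho\ge r_Q$, since otherwise the term is at most $1/n$. Put
$$m=\lceil3+\rho^p/\eta\rceil\le5\rho^p/\eta,\qquad h=1/\lceil5\rho^{-1/\beta}\rceil.$$
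Since $\rho^{p+d/\beta}\le\eta$, we have $m\le h^{-d}$. Form $\lfloor h^{-d}/m\rfloor$ disjoint groups of $m$ cubes of side $h$. Let $g=0$, and let $f$ have one bump $c'h^\beta\varphi_I$ in each group, placed uniformly and independently. For small $c'$, we have $f\in\mathcal H(\beta,L)$ and $\int|f|^p\le\rho^p/m\le\eta$.

Moving one bump produces a Kullback–Leibler divergence of at most $Cc'^2n\rho^{2+d/\beta}\le Cc'^2\ln m$. Since $m\ge4$, Fano's lemma shows that each bump is misidentified with probability at least $1/4$, even when the others are revealed. The risk is therefore at least $c\lfloor h^{-d}/m\rfloor h^{2\beta+d}\ge c\eta\rho^{2-p}$.

**The term $\eta r_Qb^{1-p}$.** We need a pair of priors.

**Lemma 3.** Let $k\ge1$ be an integer and $0<r\le H/(4k)$. There are probability measures $\mu_\pm$ on $[-H,H]$, with equal moments up to order $k$, such that
$$\mu_\pm(\{\pm r\})\ge1-2kr/H,\qquad\int|x\mp r|^p\,d\mu_\pm\le Cr(H/k)^{p-1}.$$

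*Proof.* M. Riesz's interpolation formula (Zygmund, 1959, Chapter X) states that every trigonometric polynomial $u$ of degree at most $k$ satisfies
$$u'(\vartheta)=\sum_{j=1-k}^k\gamma_ju(\vartheta+\vartheta_j),\qquad\vartheta_j=\frac{(2j-1)\pi}{2k},\qquad\gamma_j=\frac{(-1)^{j+1}}{4k\sin^2(\vartheta_j/2)}.$$
Here $\sum|\gamma_j|=k$ and $|\gamma_j|\le k/(2j-1)^2$.

Apply the formula to $u(\vartheta)=\theta(H\sin\vartheta)$, where $\theta$ is a polynomial of degree at most $k$. Integrate over $|\vartheta|\le\arcsin(r/H)$, an interval of length at most $4r/H$. This produces a signed measure $\nu$ on $[-H,H]$, not depending on $\theta$, such that
$$\int\theta\,d\nu=\theta(r)-\theta(-r).$$
Its positive and negative parts have a common mass $m_0\le2kr/H$. Its $j$th component is carried by the set where $|x|+r\le CH|2j-1|/k$. Since $p<1$,
$$\int(|x|+r)^p\,d|\nu|\le Cr(H/k)^{p-1}\sum_j|2j-1|^{p-2}\le Cr(H/k)^{p-1}.$$
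Let $\mu_\pm$ be the sum of $\nu^\mp$ and a unit mass at $\pm r$, divided by $1+m_0$. ∎

By (5), we may assume $b\ge r_Q$. Set
$$h=1/\lceil n^{1/(2\beta+d)}\rceil,\quad w=(\lambda/N)^{1/(2\alpha+d)},\quad k=\lceil4\lambda\rceil,\quad H=c'w^\alpha,\quad r=c''h^\beta,$$
where $c'$ is small and $c''\le c'/20$. Then $H/k\asymp b$ and $r\le H/(4k)$. Also $w\le2h$, because $\lambda\le N/n$ and $\alpha\le\beta$.

Take a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. For a cube $I$ of side $h$, put
$$\varphi_{I,v}(x)=\varphi_I(x)\chi(x/w-v),\qquad v\in\mathbb Z^d.$$
At most $C(h/w)^d$ of these functions are nonzero, and they sum to $\varphi_I$. Given signs $\varsigma_I$ on $K$ disjoint cubes, let
$$f=r\sum_I\varsigma_I\varphi_I,\qquad g=\sum_{I,v}\xi_{I,v}\varphi_{I,v},\qquad\xi_{I,v}\sim\mu_{\varsigma_I}\text{ independently}.$$
Both Hölder conditions hold for small $c'$. By subadditivity of $|\cdot|^p$ and Lemma 3,
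$$\mathbb E\int_I|g-f|^p\le\eta_0:=Ch^drb^{p-1}.$$

In each cube, condition the prior on the event $\int_I|g-f|^p\le16\eta_0$. This changes the prior of that cube by at most $1/16$ in total variation. With $K=h^{-d}\wedge\lfloor\eta/(16\eta_0)\rfloor$, condition (1) now holds surely. If $K=0$, then $\eta r_Qb^{1-p}\le C/n$ and there is nothing to prove.

We claim that changing one sign changes the law of the data by at most $1/2$ in total variation. The target sample contributes at most $Cc''$, by Pinsker's inequality. Removing the conditioning in the cube $I$ concerned contributes at most $1/8$. It remains to compare the source samples under the two unconditioned priors on $I$.

Switch the coefficients from $\mu_+$ to $\mu_-$ in $2^d$ stages, one residue class of $v$ modulo $2$ at a time. The functions within a class do not overlap. Given the design and all other coefficients, the informative data are independent variables
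$$N(\xi_{I,v}y_v,1),\qquad y_v^2=\sigma^{-2}\sum_i\varphi_{I,v}(X_i')^2.$$

Fix $v$, write $y=y_v$, and let $p_\pm$ be the two mixture densities. The atoms at $\pm r$ have mass at least $1/2$. Hence $p_++p_-$ is at least $e^{-r^2y^2/2}$ times the standard normal density. The $j$th moments of $\mu_\pm$ agree for $j\le k$, and differ by at most $6krH^{j-1}$ for $j>k$. The Hermite expansion gives
$$\begin{aligned}\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}&\le e^{r^2y^2/2}\sum_{j>k}\frac{(6krH^{j-1})^2y^{2j}}{j!}\\&\le36k^22^{-k}r^2y^2e^{3H^2y^2}.\end{aligned}$$

The variable $\sigma^2y^2$ is bounded by a binomial count with mean at most $N(2w)^d$. Since $Nw^dH^2=c'^2\lambda$, the binomial moment generating function gives
$$\mathbb E\,y^2e^{3H^2y^2}\le CNw^de^\lambda$$
for small $c'$. Summing over $v$, the expected squared Hellinger distance of one stage is at most
$$Ck^22^{-k}e^\lambda Nh^dr^2\le Cc''^2k^22^{-k}e^{2\lambda}\le Cc''^2.$$
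The claim follows for small $c''$. Assouad's lemma now bounds the risk below by
$$cKh^dr^2\ge c\,(r_Q^2\wedge\eta r_Qb^{1-p}).\qquad∎$$

### A.5 Proof of Corollary 1

Both $r_*^2$ and $1/n$ are $o(r_Q^2)$. With $y=\eta/r_Q^p$, inequality (5) and the definition of $\rho$ give
$$yr_Q^2-1/n\le\eta\rho^{2-p}\le y\ln(e+1/y)\,r_Q^2.$$
Part (a) now follows from Theorems 1 and 2.

If $b\lesssim r_Q$, then (5) absorbs the third term of $\Phi$ into the others. This applies in particular when $\beta_P=\beta_Q$, so the ratio in (b) is bounded. If instead $b/r_Q\to\infty$ along a subsequence, take $\eta=r_Qb^{p-1}$. The numerator is then of order $r_Q^2$, while the denominator is $o(r_Q^2)$ by (a). ∎

### A.6 Proof of Theorem 3

We may assume that $n$ is large. If source observations are discarded, the retained sample has $r_*\vee b\le1/n$, so by (5) the order of $\Phi$ is unaffected. Halving the target sample also preserves its order. Raising $\eta$ to $1/n$ adds at most $C/n$, and we may assume $\eta\le C$ because $\delta$ is bounded.

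Round $\alpha$ and $\beta$ down to the grid, and round $p$ up. Then (2) remains valid, and (1) holds with a grid value of the same order as $\eta$. Since $\ln N\lesssim\ln n$, these changes multiply $r_Q$ and $\Phi$ by bounded factors. The constants in the proof of Theorem 1 can be chosen uniformly on the stated compact ranges. Hence one of the $K\le C\ln^4n$ candidates $f_j$ has risk at most $C(r_Q^2\wedge\Phi)$.

Condition on the candidates. The excess loss
$$\Lambda_j=(f_j-f)^2(X)-2z(f_j-f)(X)$$
has mean $d_j\asymp\|f_j-f\|_2^2$. The candidates are bounded and the noise is sub-Gaussian. For a small fixed $t>0$, we therefore have
$$\ln\mathbb Ee^{\pm t(\Lambda_j-d_j)}\le Ct^2d_j\le td_j/2.$$
Let $\bar\Lambda_j$ be the average over the reserved observations, and put $Z=\max_j(|\bar\Lambda_j-d_j|-d_j/2)$. The last display gives $\mathbb EZ\le C\ln(2K)/n$. The selected index satisfies $d_{\hat\jmath}\le3\min_jd_j+4Z$. Taking expectations and applying Theorem 2 completes the proof. ∎
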